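# Multiparametric optimization: a short construction of a stable singularity of the partition code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günzel, Hirabayashi and Jongen showed that a fibre of the combinatorial partition code on the Karush–Kuhn–Tucker set can locally be a pair of crossing lines. This happens for a nonempty $C^2$-open set of problems with four variables, 33 inequality constraints and 74 parameters. We give a short, self-contained proof with the same dimensions. The crossing is read off from ten points of a $4\times4$ grid and four directions. Only linear algebra, the contraction principle and the inverse function theorem are used.

**Keywords:** Parametric optimization, partition code, singularity, point configuration

## 1. Introduction

For a parameter $y\in\mathbb R^p$, consider the problem

$$\mathcal P(y):\qquad \min\{\,f(x,y)\mid x\in\mathbb R^n,\ g_j(x,y)\ge0,\ j\in\mathcal G\,\},$$

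where $\mathcal G=\{1,\dots,m\}$ and the data $(f,g)=(f,g_1,\dots,g_m)$ are of class $C^2$. Let $\mathcal G_0(x,y)=\{j\mid g_j(x,y)=0\}$ be the active index set. Gradients are written as rows.

A set $I\subset\mathcal G_0(x,y)$ is a *facet-generator* if, at $(x,y)$,

$$D_xf=\sum_{j\in I}\mu_jD_xg_j\qquad\text{with all }\mu_j>0 .$$

It is *extremal* if it is minimal under inclusion. We write $\mathcal J(x,y)$ for the family of extremal facet-generators. A feasible $x$ is a Karush–Kuhn–Tucker point exactly when $\mathcal J(x,y)\neq\emptyset$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) asks for a vector $e$ with $D_xg_j(x,y)\,e>0$ for all active $j$. Let $\Sigma$ be the set of pairs $(x,y)$ such that $x$ is a Karush–Kuhn–Tucker point of $\mathcal P(y)$ satisfying MFCQ. The *partition code* is the map

$$\mathcal X=(\mathcal G_0,\mathcal J):\Sigma\to2^{\mathcal G}\times2^{2^{\mathcal G}} .$$

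**Example 1.1.** Let $D_xf=(0,0,0,1)$, and suppose that $(1,0,0,1)$, $(0,1,0,1)$ and $(\varepsilon,\varepsilon,0,1)$ are among the active gradients, where $\varepsilon=\pm1$. For either sign, these three vectors are dependent modulo $D_xf$. They form a facet-generator only for $\varepsilon=-1$. Thus signs decide which dependences the code records.

Put $\mathcal S=\{(u,v)\in\mathbb R^2\mid uv=0\}$. The following theorem of Günzel, Hirabayashi and Jongen (1994) shows that the fibres of $\mathcal X$ need not be manifolds, even after a small perturbation of the data.

**Theorem 1.1.** *Let $n=4$, $p=74$ and $m=33$. There are a nonempty $C^2$-open set $\mathcal F$ of data and a family $\mathcal I\subset2^{\mathcal G}$ with the following property. For every $(f,g)\in\mathcal F$ there is a point $(\bar x,\bar y)\in\Sigma$ at which $\mathcal X^{-1}(\mathcal G,\mathcal I)$ is diffeomorphic with $\mathcal S\times\{0\}$ at $(0,0)\in\mathbb R^2\times\mathbb R^{76}$.*

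**Definition 1.1.** A set $M\subset\mathbb R^N$ is *diffeomorphic at $z\in M$* with $M'\subset\mathbb R^N$ at $z'$ if some diffeomorphism $U\to U'$ between neighbourhoods of $z$ and $z'$ takes $z$ to $z'$ and $M\cap U$ onto $M'\cap U'$.

As in the original proof, the diffeomorphism is built from the data and their first derivatives. It is of class $C^{k-1}$ for $C^k$ data, $2\le k\le\infty$. Our set $\mathcal F$ is open in both the weak and the strong (Whitney) $C^2$-topology.

The original proof follows the method behind the universality theorem of Mnëv (1988); see also Richter-Gebert (1995) and Günzel (1996). It evaluates a quadratic polynomial twice by von Staudt constructions and compares the results through projective scales. Unwanted collinearities are handled by a case analysis and an Uncoupling Lemma. We know of no other proof of Theorem 1.1.

Small singular configurations have since been found in matroid theory. The closest to ours is that of Tsukamoto (2012), a real ruler construction on 13 points whose final incidence condition factorizes. We use the same mechanism. Complex realization spaces with singularities on 12 points were obtained by computer algebra in Corey and Luber (2023); see also Kühne, Luber and Pokora (2024). These works prescribe all dependences of a configuration, rather than only the positive ones, and do not treat the partition code.

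Our proof rests on two choices. First, we use a configuration of 14 points in which every construction line has one of four directions. Its equations can be written down at sight, and the last one reads $(a-b)(t-d)=0$. Second, all its points get the same sign, so that the code records none of their collinearities. We then place a generic point of the opposite sign on each line that is to be recorded. The other collinearities never have to be listed or removed.

Signed planar configurations are known as affine Gale diagrams, and their use for forcing incidences goes back to Perles and Lawrence (cf. Ziegler 1995, Lecture 6). Adding a generic point to a line is a principal extension (cf. Corey and Luber 2023, Section 3). The passage to jet-space and the reduction modulo $D_xf$ are ideas of Günzel, Hirabayashi and Jongen (1994). No result from these sources is assumed below.

Section 2 reduces the theorem to a statement on vectors in $\mathbb R^4$. Section 3 constructs these vectors.

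## 2. Reduction to jet-space

Let $n=4$ and $m=33$. We replace the gradients of $f$ and of the $g_j$ by independent variables

$$w=(w_0,w_1,\dots,w_{33})\in W:=(\mathbb R^4)^{34}.$$

Let $\mathcal J(w)$ be the family of minimal sets $I\subset\mathcal G$ such that $w_0$ is a positive combination of the $w_j$, $j\in I$. Clearly, $w_0\in\operatorname{cone}\{w_j\mid j\in K\}$ if and only if $K$ contains a member of $\mathcal J(w)$.

A positive combination has minimal support exactly when its vectors are linearly independent. Indeed, a dependence can be used to cancel a coefficient while keeping the others nonnegative, and independence makes the coefficients unique.

We work near a point $\bar w$ of the form

$$\bar w_0=(0,0,0,1),\qquad \bar w_j=(\bar v_j,1),\quad \bar v_j\in\mathbb R^3\quad(j\in\mathcal G).\tag{1}$$

**Lemma 2.1.** *Let $\bar w$ have the form (1), and let $w$ be sufficiently close to $\bar w$. Then $\mathcal J(w)=\mathcal J(\bar w)$ if and only if $w_0\in\operatorname{span}\{w_j\mid j\in I\}$ for every $I\in\mathcal J(\bar w)$.*

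**Proof.** Necessity is clear. Suppose that the span conditions hold. For $I\in\mathcal J(\bar w)$, the vectors $w_j$, $j\in I$, remain independent, and the coefficients of $w_0$ remain positive by continuity. Hence $\mathcal J(\bar w)\subset\mathcal J(w)$.

For each $K\subset\mathcal G$, the condition $\bar w_0\notin\operatorname{cone}\{\bar w_j\mid j\in K\}$ persists near $\bar w$. Otherwise there would be nonnegative representations along a sequence $w\to\bar w$. The last coordinate bounds their coefficients, so a subsequence would give such a representation at $\bar w$.

Consequently, every $K\in\mathcal J(w)$ contains some $I\in\mathcal J(\bar w)\subset\mathcal J(w)$. Minimality gives $K=I$. ∎

**Assumption\*.** *There is a point $\bar w$ of the form (1) such that $\mathcal I:=\mathcal J(\bar w)$ is nonempty and the $\bar w_j$, $j\in\mathcal G$, span $\mathbb R^4$. On an open neighbourhood $\mathcal U$ of $\bar w$ there is a smooth map $\Phi:\mathcal U\to\mathbb R^2\times\mathbb R^{43}$ such that $\Phi(\bar w)=0$, the derivative $D\Phi(\bar w)$ is surjective, and*

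$$\mathcal J(w)=\mathcal I\iff\Phi(w)\in\mathcal S\times\{0\}\qquad(w\in\mathcal U).\tag{2}$$

**Lemma 2.2.** *Assumption\* implies Theorem 1.1.*

**Proof.** Shrink $\mathcal U$ so that all $w_j$ have positive last coordinate. For data $(f,g)$ and $z=(x,y)\in\mathbb R^{78}$, let $\omega(z)=(D_xf,D_xg_1,\dots,D_xg_{33})(z)$. Wherever $\omega(z)\in\mathcal U$, put

$$\Psi(z)=\bigl(\Phi(\omega(z)),\,g(z)\bigr)\in\mathbb R^{45}\times\mathbb R^{33}=\mathbb R^2\times\mathbb R^{76}.$$

At such points MFCQ holds with $e=(0,0,0,1)^\top$. Since $\mathcal I\ne\emptyset$, relation (2) gives

$$z\in\mathcal X^{-1}(\mathcal G,\mathcal I)\iff\Psi(z)\in\mathcal S\times\{0\}.$$

By the inverse function theorem, it suffices to find a nonempty open set of data for which $\Psi$ has a zero with invertible derivative.

We begin with a parametric linear program. Let $L:\mathbb R^{45}\to W$ be a linear right inverse of $D\Phi(\bar w)$. The $33\times4$ matrix $\Gamma$ with rows $\bar w_j$, $j\in\mathcal G$, has rank 4. Complete it to an invertible matrix $(\Gamma\ H)$. For $y=(y',y'')\in\mathbb R^{45}\times\mathbb R^{29}$, define

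$$\bar f(x,y)=(\bar w+Ly')_0\,x,\qquad \bar g_j(x,y)=(\bar w+Ly')_j\,x+(Hy'')_j .$$

The associated map $\bar\Psi$ vanishes at $0$. Its derivative there is $(x,y',y'')\mapsto(y',\Gamma x+Hy'')$, which has an inverse $N$.

Let $\mathcal B$ be the closed ball of radius $r$ about $0\in\mathbb R^{78}$. Let $\mathcal F$ consist of all data with

$$\omega(\mathcal B)\subset\mathcal U,\qquad \max_{\mathcal B}\|\mathrm{id}-N\,D\Psi\|<\tfrac12,\qquad |N\Psi(0)|<\tfrac r2 .$$

This set is $C^2$-open, and for small $r$ it contains $(\bar f,\bar g)$. For data in $\mathcal F$, the map $z\mapsto z-N\Psi(z)$ is a contraction of $\mathcal B$ into its interior. Its fixed point is a zero of $\Psi$, and $D\Psi$ is invertible there by the second condition. ∎

## 3. Proof of the theorem

It remains to prove the following statement.

**Proposition 3.1.** *Assumption\* holds.*

We first choose the 33 vectors $\bar v_j$. Next we show that preserving the code means preserving 14 selected lines and three zero vectors. Finally we write down the resulting equations.

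### The configuration

Take the following ten points of the $(\xi,\eta)$-plane.

$$\begin{array}{r|cccc}
 &\xi=-2&\xi=-1&\xi=0&\xi=1\\ \hline
\eta=1&\cdot&C&A'&\cdot\\
\eta=0&E&B&O&A\\
\eta=-1&\cdot&\cdot&B'&C'\\
\eta=-2&Z&\cdot&E'&\cdot
\end{array}$$

Represent a point $P=(\xi,\eta)$ by $\bar v_P=(\xi,\eta,1)$. Add four points at infinity:

$$\bar v_X=(1,0,0),\quad\bar v_Y=(0,1,0),\quad\bar v_D=(1,1,0),\quad\bar v_T=(1,-1,0).$$

These 14 *point vectors* lie in an open half-space, since each has positive scalar product with $(2,1,7)$.

We select 14 lines: the four rows and four columns of the grid, the lines $\xi+\eta=\pm1$, the lines $\eta-\xi=0,\pm2$, and the line at infinity. Each line is identified with the corresponding plane through the origin of $\mathbb R^3$.

### Markers

On each selected line $\ell$ fix two of our points, $P_\ell$ and $Q_\ell$. A *marker* of $\ell$ is a vector

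$$-(\bar v_{P_\ell}+\tau\,\bar v_{Q_\ell}),\qquad\tau>0 .$$

Choose three markers for the line at infinity and one for each other selected line. Choose them one after another, subject to the following rule.

**(R)** *A marker of $\ell$ lies in no plane other than $\ell$ that is spanned by two vectors chosen before it, point vectors included.*

This is possible because each forbidden plane excludes at most one value of $\tau$. Finally, add three zero vectors. We now have $14+16+3=33$ vectors $\bar v_j$. We identify their labels with $\mathcal G$ and define $\bar w$ by (1). The two surplus markers and the zero vectors serve only to reach the dimensions in Theorem 1.1.

The 30 nonzero vectors are pairwise independent. Indeed, an earlier vector parallel to a marker of $\ell$ would span a forbidden plane with any point vector outside $\ell$.

Let $\mathcal G_\ell$ consist of the labels of our points on $\ell$ and of the markers of $\ell$. By (R), no marker of another line lies in $\ell$. Hence $\mathcal G_\ell$ labels all nonzero $\bar v_j$ in $\ell$.

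For $w$ near $\bar w$, the vectors $w_X,w_Y,w_O,w_0$ form a basis of $\mathbb R^4$. Write

$$w_j=v_j^1w_X+v_j^2w_Y+v_j^3w_O+c_jw_0,\qquad v_j=(v_j^1,v_j^2,v_j^3).\tag{3}$$

Then $v_X,v_Y,v_O$ are the unit vectors, and $v_j=\bar v_j$ at $w=\bar w$. The four basis vectors and the pairs $(v_j,c_j)$, $j\in\mathcal G\setminus\{X,Y,O\}$, are smooth local coordinates on $W$.

**Lemma 3.1 (Marker Lemma).** *For $w$ sufficiently close to $\bar w$, we have $\mathcal J(w)=\mathcal J(\bar w)$ if and only if both of the following hold:*

*(a) $v_j=0$ for the three indices with $\bar v_j=0$;*

*(b) for each selected line $\ell$, the vectors $v_j$, $j\in\mathcal G_\ell$, span a plane.*

**Proof.** By (1), $\mathcal J(\bar w)$ consists of the minimal nonempty sets $I$ whose vectors $\bar v_j$ satisfy a linear relation with positive coefficients. For such $I$, the $w_j$, $j\in I$, are independent. Their span therefore contains $w_0$ exactly when the $v_j$, $j\in I$, are dependent. By Lemma 2.1, the code is preserved if and only if this dependence holds for every $I\in\mathcal J(\bar w)$.

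For $|I|\ge4$ it is automatic, and for $|I|=1$ it is condition (a). By minimality, the other sets involve only nonzero $\bar v_j$, so they are triples. We show that dependence of all these triples is equivalent to (b).

Each such triple contains a marker, since the point vectors lie in an open half-space. Take its marker that was chosen last, say a marker of $\ell$. By (R), the other two vectors span $\ell$. So the triple lies in $\mathcal G_\ell$, and (b) implies its dependence.

Conversely, suppose that all these triples are dependent at $w$. Let $M$ label a marker of $\ell$. Then $\{P_\ell,Q_\ell,M\}\in\mathcal J(\bar w)$, and the three cones spanned by pairs of $\bar v_{P_\ell},\bar v_{Q_\ell},\bar v_M$ cover $\ell$. For any other $j\in\mathcal G_\ell$, the vector $-\bar v_j$ lies in the relative interior of one of these cones. Thus $j$ and two of $P_\ell,Q_\ell,M$ form a member of $\mathcal J(\bar w)$. Pairwise independence persists near $\bar w$. Hence first $v_M$, and then every $v_j$ with $j\in\mathcal G_\ell$, lies in the plane spanned by $v_{P_\ell}$ and $v_{Q_\ell}$. ∎

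### Proof of Proposition 3.1

The family $\mathcal J(\bar w)$ contains the triples $\{P_\ell,Q_\ell,M\}$, and $\bar w_X,\bar w_Y,\bar w_O,\bar w_D$ span $\mathbb R^4$. It remains to construct $\Phi$.

Change the coordinates (3) by writing

$$v_D=\rho_D(1,d,\zeta_D),\qquad v_T=\rho_T(1,-t,\zeta_T),\qquad v_P=\rho_P(\xi_P,\eta_P,1),$$

where $P$ runs through the nine grid points other than $O$. Put $a=\xi_A$ and $b=-\xi_B$. At $\bar w$ we have $a=b=d=t=1$, and all factors $\rho$ equal 1.

We first impose (b) on the point vectors. The table lists all our points on each selected line. Given the equations in the preceding rows, the last entry of a row is equivalent to the collinearity of its points. After the first row, a finite line passes through $X$, $Y$, $D$ or $T$ exactly when its slope is $0$, $\infty$, $d$ or $-t$, respectively.

| Line at $\bar w$ | Points on it | Equations near $\bar w$ |
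|---|---|---|
| at infinity | $X,Y,D,T$ | $\zeta_D=0,\ \zeta_T=0$ |
| $\eta=0$ | $X,O,A,B,E$ | $\eta_A=0,\ \eta_B=0,\ \eta_E=0$ |
| $\xi=0$ | $Y,O,A',B',E'$ | $\xi_{A'}=0,\ \xi_{B'}=0,\ \xi_{E'}=0$ |
| $\xi+\eta=1$ | $T,A,A'$ | $\eta_{A'}=ta$ |
| $\xi+\eta=-1$ | $T,B,B'$ | $\eta_{B'}=-tb$ |
| $\xi=-1$ | $Y,B,C$ | $\xi_C=-b$ |
| $\eta=1$ | $X,A',C$ | $\eta_C=ta$ |
| $\xi=1$ | $Y,A,C'$ | $\xi_{C'}=a$ |
| $\eta=-1$ | $X,B',C'$ | $\eta_{C'}=-tb$ |
| $\eta-\xi=2$ | $D,C,E$ | $\xi_E=-b-ta/d$ |
| $\eta-\xi=-2$ | $D,C',E'$ | $\eta_{E'}=-tb-da$ |
| $\xi=-2$ | $Y,E,Z$ | $\xi_Z=-b-ta/d$ |
| $\eta=-2$ | $X,E',Z$ | $\eta_Z=-tb-da$ |
| $\eta-\xi=0$ | $D,O,Z$ | $\eta_Z=d\cdot\xi_Z$ |

The first thirteen rows contain 18 equations. They express 18 distinct coordinates as functions of the four further coordinates $a,b,d,t$. Given these equations, the last row reads $tb+da=db+ta$, that is,

$$(a-b)(t-d)=0.\tag{4}$$

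The rest of (b) consists of 16 equations $\det(v_{P_\ell},v_{Q_\ell},v_M)=0$, one for each marker $M$ of each line $\ell$. Condition (a) consists of 9 scalar equations.

Write these $18+16+9=43$ equations as $\varphi_1=\dots=\varphi_{43}=0$, taking left side minus right side, and put

$$\Phi=(a-b,\ t-d,\ \varphi_1,\dots,\varphi_{43}).$$

Then $\Phi(\bar w)=0$, and (2) follows from Lemma 3.1 and (4).

Finally, each component of $\Phi$ has a nonzero partial derivative at $\bar w$ with respect to a coordinate on which no earlier component depends:

- for the first two components, take $a$ and $t$;
- for an equation from the table, take the coordinate on its left side;
- for a marker $M$, take a suitable entry of $v_M$, which exists because $\bar v_{P_\ell}$ and $\bar v_{Q_\ell}$ are independent;
- for an equation from (a), take the entry of $v_j$ that is required to vanish.

Thus $D\Phi(\bar w)$ has a nonsingular triangular $45\times45$ submatrix and is surjective. This proves Proposition 3.1. By Lemma 2.2, Theorem 1.1 follows. ∎

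**Remark 3.1.** The configuration has collinear triples on lines that were not selected, for instance $C,O,C'$ and $D,A,B'$. Preserving these two as well would force $a=b$ and $t=d$, and the cross would shrink to a point. The code does not record them, because their lines have no markers.

**Remark 3.2.** If the two surplus markers and the three zero vectors are omitted, $\Phi$ has $2+18+14=34$ components. The same proof, with $y\in\mathbb R^{34}\times\mathbb R^{24}$, gives the statement of Theorem 1.1 for $n=4$, $m=28$ and $p=58$, with $\mathcal S\times\{0\}\subset\mathbb R^2\times\mathbb R^{60}$.
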